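# Entropy and mutual information in trained deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replica formula for the entropy of a network of width $n$ whose weights are learned instead of sampled. We obtain three results. (i) For weight matrices $USV$ with Haar-distributed $U,V$, a replica formula holds simultaneously for all bounded diagonal $S$ and all biases, outside an event of probability $e^{-cn^2}$. It therefore holds along every bounded training trajectory. The depth is arbitrary and skip connections are allowed. (ii) The matrices $S$ may have any $o(n^2)$ non-zero entries. Both this number and the speed $n^2$ are optimal. (iii) The formula involves the mean pre-activations, and this cannot be avoided: for ReLU units, no formula based on the spectra alone survives arbitrary training.

&nbsp;

Information-theoretic accounts of deep learning need the entropy of a wide layer while the network is being trained. Gabrié et al. [1] proposed a replica formula for this purpose and proved it for two layers of independent Gaussian weights. Chen and Xia [2] extended the proof to any depth. Both theorems describe a network at initialization. To follow learning, [1] writes each weight matrix as $USV$, freezes the random rotations $U,V$ and trains the diagonal matrix $S$. The learned $S$ depends on all the rotations, so the weights are no longer independent or orthogonally invariant. Whether the formula remains true is left open in [1], as is its extension to biases.

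We answer both questions, with no assumption on the data or on the learning rule beyond norm bounds. Section 1 states the results. Section 2 applies them to training schemes and shows that they are sharp. The main proofs are in the Supplementary Material.

## 1 Multi-layer model and main results

**A multi-layer model with learned weights—** Fix a depth $L\ge1$, a constant $K\ge1$ and a noise level $\Delta>0$. The widths are $n_0=n$ and $n_\ell\in[n/K,Kn]$. The input $T_0$ has i.i.d. entries, and for $1\le\ell\le L$
$$z_\ell=b_\ell+\sum_{j<\ell}W_{\ell j}T_j,\qquad W_{\ell j}=U_\ell S_{\ell j}V_j,\qquad T_\ell=\varphi_\ell(z_\ell,\xi_\ell).\tag{1}$$
The activations act componentwise. The vectors $\xi_0=T_0,\xi_1,\dots,\xi_L$ are independent, each with i.i.d. entries, and we set $\varphi_0(z,\xi)=\xi$. We assume:

- **(H1)** The input entries have finite moments of all orders.
- **(H2)** Each $\varphi_\ell(\cdot,\xi)$ is $K$-Lipschitz, and $|\varphi_\ell(z,\xi)-\varphi_\ell(z,\xi')|\le\kappa(\xi)+\kappa(\xi')$, where $\kappa(\xi_{\ell,i})$ has finite moments of all orders.
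- **(H3)** The orthogonal matrices $U_1,\dots,U_L,V_0,\dots,V_{L-1}$ are independent and Haar distributed.

The trainable parameters are the biases and the block lower-triangular array $S=(S_{\ell j})$. We write $\|S\|=\max\|S_{\ell j}\|_{\rm op}$. The network is a *chain* if $S_{\ell j}=0$ for $j<\ell-1$.

As in the theorem of [1], the output is $Y=T_L+\sqrt\Delta Z$. Throughout, $Z,g,\omega$ are independent standard Gaussians. For given weights and biases, we study
$$i_n=\frac1nI(T_L;Y)=\frac1nH(Y)-\frac{n_L}{2n}\log(2\pi e\Delta).$$
For deterministic activations this is $I(T_0;Y)/n$.

**Replica formula—** Starting from $\mu_0=0$ and $\sigma^U_0=0$, define recursively
$$\begin{aligned}\bar T_{\ell,i}&=\mathbb E\,\varphi_\ell\big(\mu_{\ell,i}+\sqrt{\sigma_\ell^U}g,\xi\big),&\sigma^V_\ell&=\frac1{n_\ell}\sum_i{\rm Var}\,\varphi_\ell\big(\mu_{\ell,i}+\sqrt{\sigma_\ell^U}g,\xi\big),\\ \mu_\ell&=b_\ell+\sum_{j<\ell}W_{\ell j}\bar T_j,&\sigma^U_\ell&=\frac1{n_\ell}\sum_{j<\ell}\sigma^V_j\|S_{\ell j}\|_F^2.\end{aligned}\tag{2}$$
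We call $\mu_\ell$ the mean pre-activations. Each layer contributes a sum of scalar mutual informations,
$$\Psi_\ell(a,r)=\sum_iI\big(T_i;\sqrt r\,T_i+Z\mid\omega\big),\qquad T_i=\varphi_\ell\big(\mu_{\ell,i}+\sqrt{\sigma^U_\ell-a}\,\omega+\sqrt a\,g,\ \xi\big).$$

List the rotations from output to input as $(O_1,\dots,O_{2L})=(U_L,V_{L-1},U_{L-1},\dots,U_1,V_0)$. Rotation $O_e$ has a dimension $m_e$, a variance $\sigma_e$ given by (2), and two variables $a_e\in[0,\sigma_e]$ and $r_e\ge0$. We also write these as $a^U_\ell,r^U_\ell$ or $a^V_\ell,r^V_\ell$. The potential $\phi$ is defined by
$$n\phi=\sum_{\ell=0}^L\Psi_\ell(a^U_\ell,r^V_\ell)+\frac12\log\det(I+D_rSD_aS^\top)-\frac12\sum_em_e\log(1+a_er_e),\tag{3}$$
where $a_0^U=0$, $r^V_L=1/\Delta$, $D_r={\rm diag}(r^U_\ell I_{n_\ell})_{\ell\ge1}$ and $D_a={\rm diag}(a^V_jI_{n_j})_{j<L}$. With $R_e=K^2(1/\Delta+\sum_{e'<e}R_{e'})$, set
$$\phi^*=\min_{a_1\le\sigma_1}\max_{r_1\le R_1}\cdots\min_{a_{2L}\le\sigma_{2L}}\max_{r_{2L}\le R_{2L}}\phi.\tag{4}$$

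**Rigorous statement—**

**Theorem 1 (Replica formula for trained networks).** *Assume (H1)–(H3). For every $\varepsilon>0$ there are $c>0$ and $n_\varepsilon$ such that the following holds for $n\ge n_\varepsilon$. Let $\mathcal S$ be any deterministic set of arrays with $\|S\|\le K$ that can be covered by $e^{cn^2}$ balls of radius $c$. With probability at least $1-e^{-cn^2}$ over the rotations,*
$$|i_n-\phi^*|\le\varepsilon\quad\text{for all }S\in\mathcal S\text{ and all biases with }|b_\ell|\le K\sqrt n.$$
*Moreover, $\phi^*$ is the minimum of $\phi$ over its stationary points.*

Derivatives are one-sided on the boundary, and pairs $(a_e,r_e)$ with $\sigma_e=0$ are omitted.

The experiments of [1] inject the noise before the last activation and add none afterwards. This case is also covered.

**Corollary 2.** *Let $T_L=f(z_L+\sqrt\Delta\,\xi_L)$, with $f$ $K$-Lipschitz and $\xi_L$ standard Gaussian. The probability bound of Theorem 1 holds for $I(z_L;T_L)/n$, with $\Psi_L$ replaced by $\sum_iI(g;T_i\mid\omega)$ in (3) and (4).*

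## 2 Consequences for models of deep learning

**Training schemes—** The event in Theorem 1 concerns the rotations only. The parameters may therefore be chosen afterwards, as arbitrary functions of the rotations and the data.

Arrays with at most $\delta n^2$ non-zero entries have $\exp(O(\delta\log(1/\delta))n^2)$ possible supports. Each support is covered by $(3K/c)^{\delta n^2}$ balls. For small $\delta=\delta(\varepsilon)$, the theorem thus applies to all these arrays at once. This includes the USV-layers of [1]. The same count applies to arrays of rank at most $\delta n$, and one may add to either family an array independent of the rotations.

In particular, the theorem covers Gaussian weights, and hence the models of [1, Theorem 1] and [2], together with all their bounded updates of rank $o(n)$.

**The spectral formula—** Consider layer $\ell$ of a chain, at a stationary point. The variables of Claim 1 in [1] are
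$$\tilde A_\ell=r^V_{\ell-1},\quad\tilde V_\ell=a^U_\ell,\quad V_\ell=\frac{a^V_{\ell-1}}{1+a^V_{\ell-1}r^V_{\ell-1}},\quad A_\ell=\frac{r^U_\ell}{1+a^U_\ell r^U_\ell},\quad\theta=A_\ell\tilde V_\ell.$$
Stationarity gives $n_{\ell-1}\tilde A_\ell V_\ell=n_\ell\theta$. The last two terms of (3) then become the spectral terms of that claim, with its optimization over $\theta$ read as an extremization.

The $\Psi_\ell$ become its scalar terms when the entries of $\mu_\ell$ have a centred Gaussian empirical law, which merges with $\omega$. This holds asymptotically before training if there are no biases. With centred inputs, odd activations, symmetric additive noise and no biases, it holds for every $S$, because $\mu=0$. The formula of [1] therefore survives training for tanh and hardtanh networks. In general it does not.

**Proposition 3 (Sharpness).**

1. *For one ReLU layer without bias, two choices of diagonal $S$ can give identical singular values and different limits of $i_n$.*
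2. *For every $\delta\in(0,\log2)$, the formula fails for some array with at most $\delta n^2+n$ non-zero entries, chosen as a function of the rotations.*
3. *For a fixed diagonal array, the formula can fail with probability at least $e^{-Cn^2}$.*

*Proof.* All widths equal $n$ and all biases vanish.

(1) Take $L=1$ and inputs $\mathcal N(1,1)$. Put $p=U^\top\mathbf 1$, $q=V\mathbf 1$ and $S^\pm=\pm{\rm diag}({\rm sign}\,p_iq_i)$. Then $W$ is orthogonal, so $i_n=n^{-1}\sum_iJ(\mu_i)$, where $\mu=W\mathbf 1$ and $J(\mu)$ is the mutual information of $(\mu+g)_+$ in Gaussian noise of variance $\Delta$.

We have $\mathbf 1\cdot\mu/n=\pm\sum|p_iq_i|/n\to\pm2/\pi$. Given $p,q$, the rest of $\mu$ is uniform on a sphere of $\mathbf 1^\perp$. The empirical law of $\mu$ therefore tends to $\mathcal N(\pm2/\pi,1-4/\pi^2)$. As $\Delta\to\infty$, $2\Delta J(\mu)$ converges boundedly to ${\rm Var}(\mu+g)_+$, which is strictly increasing in $\mu$. The two limits differ for large $\Delta$.

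(2) Take a linear chain with $L=2$, inputs $\mathcal N(0,1)$ and $\Delta=1$. Let $P$ be a diagonal projection of rank $\lfloor\delta n\rfloor$, and put $O=V_1U_1$. For $S_{10}=S_{21}=P$ we have $\mathbb E\,i_n\le\mathbb E\|POP\|_F^2/2n\le\delta^2/2$, so Theorem 1 gives $\phi^*\le\delta^2/2+o(1)$. Taking $S_{21}=PO^\top$ leaves $\phi^*$ unchanged, but gives $i_n\to\frac\delta2\log2$.

(3) Keep $S_{21}=P$. The same gap appears when $\|O-I\|_{\rm op}$ is a small constant. By a covering argument, this event has probability at least $e^{-Cn^2}$. ∎

**Other related works—** The potential (3) is of the expectation-consistent type of Opper and Winther [3]. Related predictions are due to Kabashima [4] for one layer and to Reeves [5] for trees. The Gaussian single-layer formula was proved in [6]. For linear estimation, some product ensembles are treated in [7], and general spectra under a high-temperature condition in [8]. The orthogonally invariant generalized linear model is described as open in [9]. The preprints [10] compute free energies of orthogonally invariant spin glasses and perceptrons without a planted signal. None of these works lets the singular values depend on the singular vectors.

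Our proof has two stages. The first treats fixed parameters. It uses the adaptive interpolation of Barbier and Macris [11], in a limiting form close to the Hamilton–Jacobi approach of [2]. Its other ingredients are:

- the Gaussian mixing used in proofs of the entropy power inequality;
- Schwinger–Dyson identities on the orthogonal group, as in [12];
- the single-crossing property of the MMSE [13];
- Wasserstein continuity of entropy [14];
- the control of overlaps through the information density [15].

The second stage proves concentration at speed $n^2$, which allows a union bound over everything that training can produce.

## 3 Conclusion and perspectives

Once the mean pre-activations are included, the replica formula withstands arbitrary bounded training of $o(n^2)$ entries of $S$, and in general of no more. Our constant $c$ is not explicit, the depth is fixed, and the activations are Lipschitz. Removing these restrictions remains open.

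# Supplementary Material

## S1 Proof of the formula for fixed parameters by adaptive interpolation

### S1.1 The centred network and its cuts

In this section $(S,\mu)$ is deterministic, with $\|S\|\le K$. Given $\mu$, (2) defines $\bar T$ and $\sigma$ without reference to the rotations. The *centred network* is $u_e=O_ex_e$, where
$$x^V_\ell=T_\ell-\bar T_\ell,\qquad x^U_\ell=\sum_{j<\ell}S_{\ell j}u^V_j,\qquad T_\ell=\varphi_\ell(\mu_\ell+u^U_\ell,\xi_\ell).$$
Each $x_e$ depends only on rotations of larger index. We condition every rotation on an arbitrary connected component of its group. Constants $C$ do not depend on $n,S,\mu$.

To *cut* $O_e$ at $(a_e,r_e)$ means two things:

- we replace $u_e$ by $\sqrt{\sigma_e-a_e}\,\omega+\sqrt{a_e}\,g$, with $\omega$ known and $g$ hidden;
- we observe $\sqrt{r_e}\,x_e$ in standard Gaussian noise.

When $O_1,\dots,O_j$ are cut, the observations read $F+Z$, where $F$ stacks $(T_L-\bar T_L)/\sqrt\Delta$ and the $\sqrt{r_e}x_e$ for $e\le j$. Let $\mathcal E$ collect the rotations and the known Gaussians, and put $\mathcal I_j=I(F;F+Z\mid\mathcal E)$. The fully cut network splits into independent blocks, so $\mathcal I_{2L}$ equals the first two terms of (3).

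The information density is
$$\iota=-\log\mathbb E'\exp\big(Z\cdot(F'-F)-\tfrac12|F'-F|^2\big),$$
where $\mathbb E'$ integrates over a copy of the hidden variables. Its mean is the mutual information. We write $\langle\cdot\rangle$ for the posterior average over that copy. By the Nishimori identity, a posterior copy has the same joint law with the data as the true variables. In particular $F+Z-F'$ is standard Gaussian.

Let $N^2$ be the sum of $n$, of all $\kappa(\xi_{\ell,i})^2$, and of the squared norms of the Gaussian vectors fed to the network. Then $N/\sqrt n$ is bounded in every $L^p$. Let $\mathcal A=\{\sum\kappa(\xi_{\ell,i})^4\le Cn\}$, with $C$ large enough that $\mathbb P(\mathcal A)\to1$. By (H2) and induction over the layers, the vectors $x_e,u_e,F$ satisfy:

- **(L1)** They have norm at most $CN$ and are $C$-Lipschitz in the Gaussian vectors.
- **(L2)** Replacing the $O_e$ by $\tilde O_e$ moves them by at most $C\sum_e|(\tilde O_e-O_e)x_e|$.
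- **(L3)** Changing $d$ entries of $\xi$ within $\mathcal A$ moves them by at most $C\sqrt n\,(d/n)^{1/4}$.

The following lemmas are proved in Appendix A.

**Lemma 4 (Continuity).** *For $F,\tilde F\in\mathbb R^d$, $\ |I(F;F+Z\mid\mathcal E)-I(\tilde F;\tilde F+Z\mid\mathcal E)|\le\sqrt d\,\|F-\tilde F\|_{L^2}$.*

**Lemma 5 (Forward pass).** *Run the uncut network twice, with the same rotations and independent $\xi,\xi'$. Then $|x_e|^2/m_e-\sigma_e$ and $x_e\cdot x_e'/m_e$ tend to $0$ in every $L^p$. The $u_e,u_e'$ can be coupled, up to errors $o(\sqrt n)$ in probability, with independent $\mathcal N(0,\sigma_eI)$ vectors independent of $\xi,\xi'$.*

**Lemma 6 (Concentration).** *For every model satisfying (L1)–(L3), including the interpolating models below, $\mathbb E|\iota-\mathbb E\iota|=o(n)$.*

Take any sequence $(S,\mu)$ with $n\to\infty$, and write $a_e=p_e\sigma_e$. By Lemma 4 and the Arzelà–Ascoli theorem, there is a subsequence along which $m_e/n$ and $\sigma_e$ converge, and
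$$\frac1n\mathcal I_j-\frac1{2n}\sum_{e\le j}m_e\log(1+a_er_e)\longrightarrow f_j$$
uniformly in $p_e\in[0,1]$ and $r_e\in[0,R_e]$.

**Proposition 7 (One cut).** *Fix the variables of index less than $j$. Then $f_{j-1}=\min_{a_j}\max_{r_j\le R_j}f_j$. If $\lim\sigma_j>0$, then for every $\eta>0$ there is a point with $0<r_j<R_j$ at which $\partial_{r_j}f_j$ exists and $|\partial_{r_j}f_j|+|f_j-f_{j-1}|\le\eta$.*

Since $f_{2L}=\lim\phi$ and the sequence was arbitrary, this yields
$$\mathcal I_0/n-\phi^*\to0\quad\text{uniformly in }(S,\mu).\tag{5}$$
If $\sigma_j\to0$, then $x_j$ and $u_j$ are $o(\sqrt n)$ in $L^2$, and the proposition follows from Lemma 4. Sections S1.2–S1.5 treat the case $\lim\sigma_j>0$.

### S1.2 Interpolating estimation problem

Write $O=O_j$, $m=m_j$, $x=x_j/\sqrt{\sigma_j}$, $X=Ox$ and $R=R_j\lim\sigma_j$. For $t\in[0,1]$ put $k=\sqrt{1-t}$. We replace $u_j$ by $\sqrt{\sigma_j}\,u$, where
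$$u=kX+\sqrt t\,g.$$
We also observe $\sqrt t\,X-kg$ and $g$ through Gaussian channels with signal-to-noise ratios $h_1$ and $h_2$. With $H=1+h_1+h_2$, define
$$\Phi_n(t,h)=\frac2mI(F;F+Z\mid\mathcal E)-\log H.$$

At $t=0$ the vector $g$ is independent of the network and contributes exactly $\log H$. At $t=1$ the rotation is cut. Hence
$$\Phi_n(0,h)=\frac2m\mathcal I_{j-1},\qquad\Phi_n(1,h)=\frac2m\mathcal I_j-\log(1+a_jr_j),\tag{6}$$
with $a_j=\sigma_j/(1+h_2)$ and $r_j=h_1/\sigma_j$.

For $t>0$ it is useful to allow more general side information. Put $w=(X,u)\in\mathbb R^{m\times2}$ and observe $Y'=wB^{1/2}+Z'$, where $B\succeq0$ is a $2\times2$ matrix. Let $G_n(k,B)$ be $2/m$ times the resulting mutual information, and set
$$\Sigma=\begin{pmatrix}1&k\\k&1\end{pmatrix},\qquad\Lambda=\Sigma^{-1}+B.$$
Lemma 5 gives $w^\top w/m\to\Sigma$. The two channels above observe $(X-ku)/\sqrt t$ and $(u-kX)/\sqrt t$, so they correspond to
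$$\Lambda=\frac Ht\begin{pmatrix}1&-k\\-k&1\end{pmatrix}-\begin{pmatrix}h_2&0\\0&h_1\end{pmatrix}.\tag{7}$$

Hats denote posterior means. Let $\tilde w=(\tilde X,\tilde u)=w-\hat w$ and $M_n=\mathbb E\,\tilde w^\top\tilde w/m$. By the matrix I-MMSE relation [16], $G_n(k,\cdot)$ is concave with gradient $M_n$. We need two bounds:
$$M_n(B+P)\preceq M_n(B)\big(I+PM_n(B)\big)^{-1}\quad(P\succeq0),\tag{8}$$
$$M_n(B)\succeq{\rm diag}\big(0,\ (\Lambda_{22}+\sigma_jR_j)^{-1}\big).\tag{9}$$

The right side of (8) is the error of the best linear estimate of $\tilde w$ from $\tilde wP^{1/2}$ plus noise.

For (9), reveal all hidden variables except $g$. Integration by parts gives $m=\mathbb E[(g-\hat g)\cdot(g-\nabla_gF^\top Z)]$. Cauchy–Schwarz then gives the van Trees inequality
$$\mathbb E|g-\hat g|^2\ge\frac{m^2}{m+\mathbb E\|\nabla_gF\|_F^2}.$$
The choice of $R_j$ ensures $\|\nabla_gF\|_F^2\le mt(B_{22}+\sigma_jR_j)$, and (9) follows.

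Pass to a further subsequence along which $G_n\to G$ and $\Phi_n\to\Phi$ locally uniformly. By Lemma 4, $\Phi$ is continuous on $[0,1]\times[0,\infty)^2$. Call $(k,B)$ *regular* if $k<1$, $B\succ0$ and $G(k,\cdot)$ is differentiable at $B$. At such a point, concavity gives $M_n\to M:=\nabla_BG$ and
$$\lim_{\delta\to0}\limsup_n{\rm tr}\,[M_n(B)-M_n(B+\delta I)]=0.\tag{10}$$

Since $M_n$ is decreasing, every supergradient of $G(k,\cdot)$ at $B'\succ B$ lies below every supergradient at $B$. Along a curve on which $h_1$ and $h_2$ both increase strictly, all but countably many points are therefore regular. By Fubini's theorem, for each $t>0$ almost every $h$ is regular.

### S1.3 Overlap concentration

**Lemma 8.** *At a regular point, in every $L^p$,*
$$\tilde w^\top\tilde w/m\to M,\qquad w'^\top w/m\to\Sigma-M,\qquad\tilde w^\top v/m\to0.$$
*Here $w'$ is a posterior copy, and $v$ is any function of the data and of $w'$ with $|v|/\sqrt m$ bounded in every $L^p$.*

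*Proof.* All these quantities are bounded in every $L^p$, so convergence in $L^1$ suffices.

Add the observation $dY_s=w\,ds+d\mathsf B_s$ for $s\le\delta$, with $\mathsf B$ a Brownian motion. This changes $B$ to $B+sI$. Let $\Gamma_s$ be the posterior covariance of $w$, viewed in $\mathbb R^{2m}$. One has $\frac d{ds}\mathbb E\,{\rm tr}\,\Gamma_s=-\mathbb E\|\Gamma_s\|_F^2$ [16]. Hence $\mathbb E\|\Gamma_s\|_F^2\le Cm/\delta$ for some $s\le\delta$. By the law of total covariance,
$$\mathbb E\|\Gamma_0\|_{\rm op}\le\sqrt{Cm/\delta}+m\,{\rm tr}\,[M_n(B)-M_n(B+\delta I)].$$
With (10), this gives $\mathbb E\|\Gamma_0\|_{\rm op}=o(m)$, which proves the third limit.

Now observe $w\beta$ instead, for a unit vector $\beta\in\mathbb R^2$. Girsanov's formula gives
$$\iota_\delta-\iota_0=\frac12\int_0^\delta|\tilde w_s\beta|^2ds+\int_0^\delta\tilde w_s\beta\cdot d\mathsf B_s.$$
The stochastic integral is $O(\sqrt m)$ in $L^2$. By Lemma 6, $(\delta m)^{-1}\int_0^\delta|\tilde w_s\beta|^2ds$ therefore concentrates around its mean. It differs in $L^1$ from $|\tilde w_0\beta|^2/m$ by at most $C\,{\rm tr}[M_n(B)-M_n(B+\delta I)]^{1/2}$. Equation (10) and polarization give the first limit.

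Finally, by the third limit, both $w'^\top w/m$ and $(w^\top w-\tilde w^\top\tilde w)/m$ equal $\hat w^\top\hat w/m+o(1)$. ∎

### S1.4 Variation along the interpolation path

Let $\Omega$ range over the matrices $E_{pq}-E_{qp}$, $p<q$. Let $\partial_\Omega$ be the derivative along $O\mapsto e^{s\Omega}O$. It integrates to zero against Haar measure on each component. We use
$$\sum_\Omega\Omega^2=-(m-1)I,\qquad\sum_\Omega(a^\top\Omega b)(a'^\top\Omega b')=(a\cdot a')(b\cdot b')-(a\cdot b')(b\cdot a').$$
In this subsection we take $u$, instead of $g$, as the hidden variable. Its conditional law is $\mathcal N(kX,tI)$. The rest of the network sees $O$ only through $u$.

**Lemma 9.** *At a regular point,*
$$M_{12}=-\Lambda_{12}\det M.\tag{11}$$
*Consequently $M=(\Lambda+{\rm diag}(\tau_1,\tau_2))^{-1}$ with $\tau_1\in[0,\infty]$ and $\tau_2\in[0,R]$. For fixed $k$, both $\tau_i$ are non-decreasing in $B$.*

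Here $\tau_1=\infty$ means $M={\rm diag}(0,(\Lambda_{22}+\tau_2)^{-1})$.

*Proof.* Given the hidden variables and all other data, $O$ has density proportional to $e^{q\cdot Ox}$. Here $q$ is the first column of $Y'B^{1/2}$ minus $\Lambda_{12}u$.

Integrate $\tilde u^\top\Omega\,O(x-\hat x)$ by parts along $\partial_\Omega$. The terms containing $\partial_\Omega\hat u$ or $\partial_\Omega\hat x$ are linear in $\tilde w$, with coefficients depending only on the data. They have mean zero. Summing over $\Omega$ leaves
$$(m-1)\,\mathbb E[\tilde u\cdot\tilde X]=\mathbb E\big[(\tilde u\cdot q)(\tilde X\cdot X)-(\tilde u\cdot X)(\tilde X\cdot q)\big].$$
Dividing by $m^2$ and applying Lemma 8 gives (11).

If $M$ is invertible, (11) says that $M^{-1}-\Lambda$ is diagonal. Otherwise $M_{12}=0$, and (9) forces $M_{11}=0$. Since $M_n(0)\preceq\Sigma+o(1)$, (8) gives $M\preceq\Lambda^{-1}$, and hence $\tau_i\ge0$. In the same way, (9) gives $\tau_2\le R$, and the limit of (8) gives monotonicity. In the singular cases one uses that ${\rm diag}(0,s)\preceq A^{-1}$ if and only if $sA_{22}\le1$. ∎

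**Lemma 10.** *The derivative $\partial_kG_n$ is locally bounded for $k<1$, uniformly in $n$. At a regular point it converges to ${\rm tr}(M\partial_k\Sigma^{-1})+\partial_k\log\det\Sigma$.*

*Proof.* The parameter $k$ enters only through the density of $u$, whose score is
$$\mathsf s=X\cdot g/\sqrt t+(k/t)(m-|g|^2).$$
The explicit dependence of $\iota$ on $k$ contributes $-\mathbb E\langle\mathsf s'\rangle=0$. Thus $\partial_k\mathbb E\iota=\mathbb E[\mathsf s\,\iota]$.

Given the hidden variables and the noises, $O$ has density proportional to $e^{(k/t)u\cdot X}$. Put $D=m^{-1}\sum_\Omega(u^\top\Omega X)\partial_\Omega$. Integration by parts gives $\mathbb E[D\iota]=-\mathbb E[\mathsf n\,\iota]$, where
$$\mathsf n=-(1-1/m)\,u\cdot X+k\,g^\top Qg,\qquad Q=(|X|^2I-XX^\top)/m.$$
Substituting $u=kX+\sqrt t\,g$ shows that
$$t\,\mathsf s+\mathsf n=g\cdot v-{\rm div}_gv,\qquad v=\sqrt t\,X/m+k(Q-I)g.$$
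In $L^2$ we have $|v|=o(\sqrt m)$ by Lemma 5, and $|\nabla_g\iota|\le C\langle|F+Z-F'|\rangle=O(\sqrt m)$. Gaussian integration by parts in $g$ therefore gives
$$t\,\partial_k\mathbb E\iota=\mathbb E[D\iota]+o(m).$$

In the integral defining $\iota$, the part of the exponent that depends on $O$ is
$$(k/t)\,u'\cdot X'-B_{12}(u'-u)\cdot(X'-X)+\zeta\cdot(X'-X),$$
where $\zeta$ is the first column of $Z'B^{1/2}$. For fixed vectors $a,b$,
$$D(a\cdot Ob)=\big[(a\cdot u)(Ob\cdot X)-(a\cdot X)(Ob\cdot u)\big]/m.$$
This proves local boundedness. The term in $\zeta$ contributes $O(\sqrt m)$, because $\zeta$ is independent of $w$. At a regular point, Lemma 8 and then (11) give
$$\frac{\mathbb E[D\iota]}m\to-\frac kt\det(\Sigma-M)+B_{12}\det M=-k+\frac kt(M_{11}+M_{22})-\frac{1+k^2}tM_{12}.$$
Multiplying by $2/t$ gives the stated limit. ∎

It follows that $\Phi$ is locally Lipschitz for $0<t<1$. Almost everywhere,
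$$d\Phi={\rm tr}(M\,d\Lambda)+d\log(t/H).$$
By Lemma 9, this is the differential of $\log[(t/H)\det(\Lambda+{\rm diag}(\tau_1,\tau_2))]$ with the $\tau_i$ frozen. From (7),
$$\frac tH\det\big(\Lambda+{\rm diag}(\tau_1,\tau_2)\big)=1+\tau_1+\tau_2+\frac tH(\tau_1-h_2)(\tau_2-h_1).$$

Fix $h_2$, replace $h_1$ by the coordinate $y$, and introduce $\gamma,\nu$:
$$y=\frac{th_1}H,\qquad\gamma=\frac{\tau_2}{1+h_2+\tau_2},\qquad\nu=\frac{1+h_2}{1+\tau_1}-1.$$
The preceding expression becomes $\frac{1+\tau_1}{1-\gamma}[1+\nu(y+\gamma(1-t))]$. Hence, for almost every $h_2$ and almost every $(t,y)$ with $0<y<t<1$,
$$\partial_t\Phi+\gamma\,\partial_y\Phi=0,\qquad\partial_y\Phi=\frac\nu{1+\nu(y+\gamma(1-t))}.\tag{12}$$
The case $\tau_1=\infty$ follows by continuity in $M$. We call such values of $h_2$ *good*.

As $y$ increases, $\gamma$ is non-decreasing and $\nu$ is non-increasing. So (12) shows that $\Phi(t,\cdot)$ is concave in $y$, for all $t\in(0,1]$ by continuity. Also $0\le\gamma\le\bar\gamma:=R/(1+h_2+R)$, and the condition $h_1\le R$ reads $y\le\bar\gamma t$.

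### S1.5 Matching upper and lower bounds

**Lemma 11 (Adaptive path).** *Let $h_2$ be good, $t_0\in(0,1)$, and $J\subset(0,\bar\gamma t_0)$ a compact interval. There is a map $\chi:J\to(0,\bar\gamma]$ such that $\chi(y')-\chi(y)\ge y'-y$ for $y'>y$, and $\Phi(1,\chi(y))=\Phi(t_0,y)$ for almost every $y$.*

*Proof.* Extend $\gamma$ by $0$ for $y\le0$ and by $\bar\gamma$ for $y\ge t$, and mollify it. This gives smooth functions $\gamma_\delta\in[0,\bar\gamma]$, non-decreasing in $y$, that converge to $\gamma$ in $L^1_{\rm loc}$. Let $\chi_\delta(t,\cdot)$ be the flow of $\dot y=\gamma_\delta$ started at $t_0$. Its derivative in $y$ is at least $1$, and it keeps $J$ inside $\{\min J\le y\le\bar\gamma t\}$. On that region $\partial_y\Phi$ is bounded. By (12) and a change of variables,
$$\int_J|\Phi(1,\chi_\delta(1,y))-\Phi(t_0,y)|\,dy\le\iint|\gamma_\delta-\gamma|\,|\partial_y\Phi|\,dy\,dt\to0.$$
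Take for $\chi$ a pointwise subsequential limit, which exists by Helly's theorem. ∎

*Upper bound.* Write $\Phi_0$ for the constant $\Phi(0,\cdot)$. Letting $t_0\to0$ in Lemma 11 gives $\Phi_0\le\max_{h_1\le R}\Phi(1,h)$ for every good $h_2$. By (6) and the continuity of $f_j$, we get $f_{j-1}\le\max_{r_j}f_j$ for every $a_j$.

*Lower bound.* Fix a small $\eta>0$. Choose $t_0$ so that $|\Phi(t_0,h)-\Phi_0|\le\eta$ on $[0,R]\times[0,1/\eta]$. At time $t_0$, follow the curve $h=(Rs/(1+s),s)$ for $\eta\le s\le1/\eta$. At its regular points consider
$$d=\frac1{1+h_2}-\frac1{1+\tau_1}=-\frac\nu{1+h_2}.$$
This function starts above $-\eta$ and ends below $\eta$. It has no downward jumps, since $\tau_1$ is non-decreasing. Hence $|d|\le2\eta$ on some arc.

Take two close regular points of that arc. By monotonicity of $\tau_1$, we have $|d|\le3\eta$ at all regular points of the rectangle they span. Choose in it a good $h_2$ for which almost every $h_1$ is regular at time $t_0$. The denominator in (12) is at least $1-\bar\gamma\ge1/(1+R)$. So, on an interval $J$,
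$$|\partial_y\Phi(t_0,\cdot)|\le\eta':=3\eta(1+R)(1+h_2).$$

Apply Lemma 11 to four generic points $y_1<\dots<y_4$ of $J$. The map $\chi$ preserves values and expands distances. The chords of $\Phi(1,\cdot)$ between consecutive $\chi(y_i)$ therefore have slopes in $[-\eta',\eta']$. By concavity, so do all its derivatives on $(\chi(y_2),\chi(y_3))$. Since $\eta'\bar\gamma\le C\eta$, concavity also gives
$$\max_{y\le\bar\gamma}\Phi(1,y)\le\Phi_0+C\eta.$$
At a differentiability point in that middle interval, $|\Phi-\Phi_0|\le C\eta$ and $|\partial_{h_1}\Phi|\le\eta'(1+h_2)/H^2\le C\eta$. Together with (6), this proves Proposition 7. ∎

### S1.6 Stationary points

We now prove the last sentence of Theorem 1. Fix $(S,\mu)$, and define $a_e',r_e'$ by
$$\frac2{m_e}\partial_{r_e}\mathcal I_{2L}=\frac{a_e'}{1+a_e'r_e},\qquad\frac2{m_e}\partial_{a_e}\mathcal I_{2L}=\frac{r_e'}{1+a_er_e'}.$$
Then $\partial_{r_e}\phi$ has the sign of $a_e'-a_e$, and $\partial_{a_e}\phi$ has the sign of $r_e'-r_e$.

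The first expression is the MMSE per coordinate of $x_e$. For $a_e>0$, knowing $\omega$ amounts to observing $u_e$ at signal-to-noise ratio $1/a_e-1/\sigma_e$. The second identity thus says that $u_e$ has MMSE $(1/a_e+r_e')^{-1}$. The scalar forms of (8) and (9), with data processing, give two facts:

- $0\le a_e'\le\sigma_e$ and $0\le r_e'\le K^2(1/\Delta+\sum_{e'<e}r_{e'})$. All stationary points therefore lie in the box of (4).
- If the $a$'s decrease and the $r$'s increase, then the $a'$ decrease and the $r'$ increase.

These functions are continuous on the box. Only $a_e=0$ needs comment. By integration by parts in $g$, each term of $\partial_a\Psi_\ell$ equals
$$\tfrac12\,\mathbb E\big(\mathbb E[\sqrt r\,\partial_z\varphi_\ell\,Z\mid\omega,\sqrt r\,T_i+Z]\big)^2.$$
Here $\partial_z\varphi_\ell$ is bounded. It is $L^2$-continuous in $a$, because its argument has a fixed non-degenerate Gaussian law.

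*Relaxation.* Suppose that $a_e'\le a_e$ and $r_e'\ge r_e$ for all $e>j$. Update these coordinates cyclically by $a_e\leftarrow a_e'$ and $r_e\leftarrow r_e'$. Monotonicity preserves the inequalities, so each move decreases $\phi$. The iterates converge to a point that is stationary in all indices $e>j$. The same conclusion holds if all the inequalities are reversed.

Let $\phi_j$ be the result of the optimizations of index greater than $j$ in (4). We show by downward induction that $\phi_j$ is the minimum of $\phi$ over the points stationary in these indices. This is trivial for $j=2L$. Assume it for $j$.

Let $P$ be stationary in the indices greater than $j$, and let $P(r)$ be $P$ with $r_j$ replaced by $r$. Relaxation applies to $P(r)$, so
$$\phi_j(P(r))\le\phi(P(r)).\tag{13}$$
If $P$ is also stationary in index $j$, the sign of $\partial_{r_j}\phi$ gives $\phi(P(r))\le\phi(P)$ for all $r$. Hence $\phi_{j-1}\le\phi(P)$.

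For the converse, replace $S_{\ell j}$ by $S_{\ell j}\otimes I_q$, repeat each entry of $\mu$ $q$ times, and let $q\to\infty$. The potential is unchanged, so Proposition 7 applies with $f_j=\phi_j$. Take the point it provides, and complete it to a minimizer $P$ using the induction hypothesis. Then (13) is an equality at $r=r_j$, so $|\partial_{r_j}\phi(P)|\le\eta$.

Let $\eta\to0$. A limit point has value $\phi_{j-1}$, is stationary in the indices greater than $j$, and satisfies $a_j'=a_j$. Whatever the sign of $r_j'-r_j$, relaxation applies to the indices $e\ge j$. It gives a point stationary in those indices with value at most $\phi_{j-1}$. This completes the induction. ∎

## S2 From fixed to learned parameters

### S2.1 Concentration at speed $n^2$

Let $\mathcal I(O)=\mathbb E[\iota\mid O]$ be the mutual information of the uncut centred network with rotations $O=(O_e)$.

**Proposition 12.** *For every $\varepsilon>0$ there is $c_1>0$ such that, for all large $n$ and every deterministic $(S,\mu)$,*
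$$\mathbb P\big(|\mathcal I(O)/n-\phi^*|>\varepsilon\big)\le e^{-c_1n^2}.$$

*Proof.* Suppose not. Then along some sequence $(S,\mu)$, and on some connected component, the event has probability $e^{-o(n^2)}$.

By (5) and Lemma 6, $\mathcal I(O)/n-\phi^*\to0$ in probability. By Lemma 5, $\mathbb E\,|\mathbb E[x_e\mid O]|^2=\mathbb E\,x_e\cdot x_e'=o(n)$. So there is a set of probability at least $1/2$ on which $\mathcal I(O)/n-\phi^*=o(1)$ and $|\mathbb E[x_e\mid O]|=o(\sqrt n)$ for all $e$.

Inequality (C1) of Appendix A provides $O$ in this set and $\tilde O$ in the bad event with $\|\tilde O_e-O_e\|_F=o(\sqrt n)$ for all $e$. Fix them, and compute $x_e$ with $O$. By (L2) and Lemma 4, we reach a contradiction once we show
$$\mathbb E_\xi|(\tilde O_e-O_e)x_e|^2=o(n).\tag{14}$$

Split the singular values to write $\tilde O_e-O_e=A_1+A_2$, where $\|A_1\|_{\rm op}=o(1)$, $\|A_2\|_{\rm op}\le2$ and ${\rm rank}\,A_2=o(n)$. The matrix $A_1$ contributes $o(n)$.

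On $\mathcal A$, the vector $A_2x_e$ lies in a ball of radius $C\sqrt n$ and dimension $o(n)$. For fixed $\delta>0$, cover this ball by $e^{o(n)}$ balls of radius $\delta\sqrt n$. One of them has probability at least $e^{-o(n)}$. By (C2) of Appendix A and (L3), $A_2x_e$ is within $2\delta\sqrt n$ of its centre with probability tending to $1$. The moment bounds in (L1) then show that $A_2x_e$ has total variance $o(n)$. Its mean is $o(\sqrt n)$ by the choice of $O$. This proves (14). ∎

### S2.2 Proof of Theorem 1

For any rotations, any $S$ and any biases, network (1) is exactly the centred network with $\mu$ given by (2). Under the bounds of the theorem, $|\mu_\ell|\le C\sqrt n$. It therefore suffices to control the centred network for all $S\in\mathcal S$ and all such $\mu$ at once.

Move $S$ by at most $\delta$ and $\mu$ by at most $\delta\sqrt n$. By induction in (2), each $\sqrt{\sigma_e}$ moves by at most $C\delta$ and each $\bar T_\ell$ by at most $C\delta\sqrt n$. Hence $F$ moves by at most $C\delta N$. By Lemma 4, $\mathcal I(O)/n$ moves by at most $C\delta$, for every $O$. By (5), $\phi^*$ moves by at most $C\delta+o(1)$.

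Choose $\delta$ with $C\delta\le\varepsilon/4$. Let $c_1$ be the constant of Proposition 12 for $\varepsilon/4$, and put $c=\min(\delta/2,c_1/3)$. The pairs $(S,\mu)$ admit a $\delta$-net with $e^{cn^2+O(n)}$ points. A union bound gives a failure probability at most $e^{cn^2+O(n)-c_1n^2}\le e^{-cn^2}$. ∎

### S2.3 Proof of Corollary 2

Put $Y^\delta=T_L+\sqrt\delta Z$. The probability bound of Theorem 1 applies to $Y^\delta$ with the same constants $R_e$. Indeed, in (9) for $j=1$, the output is a degraded version of $z_L+\sqrt\Delta\xi_L$.

By the chain rule,
$$I(z_L;Y^\delta)=I(T_L;Y^\delta)-\sum_i\mathbb E\,\psi(z_{L,i}),$$
where $\psi(z)=I(T;Y^\delta\mid z)$ is Lipschitz by Lemma 4. By Lemma 5, the last sum is typically within $o(n)$ of $\sum_i\mathbb E\,\psi(\mu_{L,i}+\sqrt{\sigma^U_L}g)$. It is $C\sqrt n$-Lipschitz for the $L^2$ distance between forward passes, so Sections S2.1 and S2.2 apply to it unchanged. This proves the corollary with $Y^\delta$ in place of $T_L$.

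It remains to let $\delta\to0$ uniformly. The channel is memoryless, so
$$0\le I(z_L;T_L)-I(z_L;Y^\delta)\le\sum_iI(z_{L,i};T_{L,i}\mid Y^\delta_i)\le n_L\sup I(z;T\mid Y^\delta).$$
The supremum runs over scalar laws with $\mathbb Ez^2\le C$; the last step uses a uniformly random index $i$. The same bound controls the change in $\Psi_L$.

To see that the supremum tends to $0$, round $z$ to the grid $\eta\mathbb Z$ when $|z|\le1/\eta$, and use one extra symbol otherwise. Call the result $[z]$. Then
$$I(z;T\mid Y^\delta)\le I(z;z+\sqrt\Delta\xi\mid[z])+H([z]\mid Y^\delta)-H([z]\mid T).$$
The Gaussian capacity bound makes the first term $O(\eta^2\log(1/\eta))$. For each fixed law, the remaining difference tends to $0$ with $\delta$, by lower semicontinuity of mutual information. This convergence is uniform. Indeed, the laws of $([z],z+\sqrt\Delta\xi)$ form a totally bounded set in total variation, and conditional entropies of a finite-valued variable are uniformly continuous for that distance. ∎

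## Appendix A Proofs of the technical lemmas

We use two classical inequalities.

- **(C1)** [17, Chapter 5] Equip a connected component of $\prod_e\mathrm O(m_e)$ with the Frobenius metric. Then ${\rm Var}f\le(C/n)\,\mathbb E|\nabla f|^2$, and two sets at distance $d$ satisfy $\mathbb P(A)\mathbb P(A')\le Ce^{-nd^2/C}$.
- **(C2)** [18] Under a product measure on $O(n)$ coordinates, two sets at Hamming distance $d$ satisfy $\mathbb P(A)\mathbb P(A')\le e^{-d^2/Cn}$.

**Proof of Lemma 4.** Along the segment from $F$ to $\tilde F$, the derivative of $\mathbb E\iota$ is $\mathbb E\langle(F'-F-Z)\cdot(\dot F'-\dot F)\rangle$. By the Nishimori identity, the term in $\dot F'$ equals $-\mathbb E\,Z\cdot\dot F=0$. The other term is at most $\sqrt d\,\|\dot F\|_{L^2}$ in absolute value. ∎

**Proof of Lemma 5.** Proceed from input to output, and assume the coupling for all indices larger than $e$. Then $x_e,x_e'$ are within $o(\sqrt n)$ of two independent centred vectors with mean square norm $m_e\sigma_e$. These vectors either have independent entries with bounded fourth moments, or are Gaussian with bounded covariance. The Gram matrix $A$ of $(x_e,x_e')$ is therefore $m_e\sigma_eI+o(n)$ in probability. By (L1), this also holds in every $L^p$.

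Given all preceding variables and $\xi,\xi'$, the pair $(u_e,u_e')$ has the law of $\mathsf G(\mathsf G^\top\mathsf G)^{-1/2}A^{1/2}$, with $\mathsf G$ a fresh $m_e\times2$ Gaussian matrix. This is within $o(\sqrt n)$ of $\sqrt{\sigma_e}\,\mathsf G$. ∎

**Proof of Lemma 6.** By Jensen's inequality, $-|Z|^2/2\le\iota\le\mathbb E'|F+Z-F'|^2/2$. So $\iota/n$ is bounded in $L^2$, and concentration in probability suffices.

By (L1), the gradient of $\iota$ in the Gaussian variables has norm at most $C\langle|F+Z-F'|\rangle+|Z|$. By (L2), its gradient in the rotations has norm at most $C\langle|F+Z-F'|(N+N')\rangle$. By the Nishimori identity, these are $O(\sqrt n)$ and $O(n)$ in $L^2$. The Gaussian Poincaré inequality and (C1) give $\mathbb E\,{\rm Var}(\iota\mid\xi)=O(n)$.

The variables $\xi$ enter $\iota$ only through $F$, and
$$|\nabla_F\,\iota|^2\le\langle|F+Z-F'|^2\rangle\le\mathbb E'|F+Z-F'|^2.$$
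The second inequality holds because the posterior weight is a decreasing function of $|F+Z-F'|$. By (L3), changing $d$ entries of $\xi$ within $\mathcal A$ therefore changes $\mathbb E[\iota\mid\xi]$ by at most $Cn(d/n)^{1/4}$. By (C2), $\mathbb E[\iota\mid\xi]/n$ concentrates around its median. ∎

## References

[1] M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala, L. Zdeborová. Entropy and mutual information in models of deep neural networks. NeurIPS 2018. arXiv:1805.09785.

[2] H.-B. Chen, J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615.

[3] M. Opper, O. Winther. Expectation consistent approximate inference. *J. Mach. Learn. Res.*, 2005.

[4] Y. Kabashima. Inference from correlated patterns: a unified theory for perceptron learning and linear vector channels. *J. Phys. Conf. Ser.*, 2008.

[5] G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580.

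[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[7] J. Barbier, N. Macris, A. Maillard, F. Krzakala. The mutual information in random linear estimation beyond i.i.d. matrices. arXiv:1802.08963.

[8] Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. arXiv:2212.10624.

[9] Y. Zhang, H. C. Ji, R. Venkataramanan, M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.

[10] OpenAI. The spherical perceptron with bi-orthogonally invariant disorder; All-temperature pressure for orthogonally invariant Ising spin glasses. Preprints, github.com/openai/math, 2026.

[11] J. Barbier, N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. arXiv:1705.02780.

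[12] B. Collins, A. Guionnet, E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.*, 2009.

[13] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

[14] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

[15] G. Reeves, H. D. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. ISIT 2016.

[16] G. Reeves, H. D. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. ISIT 2018.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[18] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.
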